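# A Direct Proof of the Optimal Communication Schedules for Multi-agent Distributed Interpretation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Agents in a multiply sectioned Bayesian network communicate by an inward and an outward pass over a tree, during which they are *off-line*. Xiang found schedules that minimize the absolute and the average off-line time when the root is given, transfers have fixed durations, and each agent takes part in one transfer at a time.

We derive both results from one inequality, followed along a path for the first criterion and summed over the tree for the second. The proof covers both passes, allows their durations to differ, and gives a formula for each minimum. Optimality holds among all schedules, including those with pauses. Under the average criterion, the optimal inward pass may need pauses. Short proofs of the accompanying consistency theorems are included, with the update between two adjacent agents taken as a primitive.

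## 1 Introduction

Multiply sectioned Bayesian networks (MSBNs) [13] divide a probabilistic model into subnets arranged in a tree. Xiang [12] assigned each subnet to an agent and showed that two passes over the tree restore consistency after the agents have gathered evidence independently. An agent cannot accept evidence between its first and last transfer of belief, so the order of the transfers matters.

We take the main result of [12] to be its determination of the optimal schedules for a given root, under two criteria (Theorem 18, Corollary 19, and Theorems 25, 27 and 30 there). Its proof uses three separate analyses of sibling orders and several inductions on depth.

The closest earlier work concerns broadcasting in trees. Slater, Cockayne and Hedetniemi [9] minimized the finishing time for unit durations. Koh and Tcha [7] treated a sum criterion for unequal durations, and a thesis [11] treats both criteria. At a single node, the optimal orders are the one-machine rules of Jackson [3] and Smith [10]. Thus the ordering rules are not new. Our contribution is a proof that bounds an arbitrary schedule of the whole tree directly. It does not first normalize the schedule, replace its parts by optimal ones, or exchange siblings. No lemma of [12] and no scheduling theorem is assumed.

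Section 2 recalls the operations, and Section 3 proves the consistency theorems. The rest of the paper is independent of these two sections. Section 4 defines the scheduling problem. Section 5 puts the two passes in a common form and states the inequality. Sections 6 and 7 prove the main result for the two criteria. Section 8 compares the proof with earlier ones and credits its ingredients.

## 2 Communication in Linked Junction Forests

A hypertree MSBN is represented at run time by a *linked junction forest* (LJF). This is a tree whose nodes are junction trees (JTs), one for each agent. We assume at least two agents, since otherwise there is nothing to communicate.

Each JT $X$ represents a nonnegative belief table $B(X)$. Each link represents a table $B(I)$ on the set $I$ of variables shared by its ends. We write $B(X)^{\downarrow I}$ for the marginal on $I$, and take a quotient with zero denominator to be zero. The LJF is *globally consistent* if every JT is internally consistent and the two ends of every link have equal marginals on their shared variables.

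**EnterEvidence** at $X$ multiplies $B(X)$ by an evidence function and makes $X$ internally consistent.

**Operation 1 (UpdateBelief)** *To transfer belief from $X$ to a neighbour $Y$ over $I$, let $m=B(X)^{\downarrow I}$. Multiply $B(Y)$ by $m/B(I)$, replace $B(I)$ by $m$, and make $Y$ internally consistent.*

As in [12], this operation is a primitive, with the effect of absorption [5] between two large cliques. Its implementation through linkages, for a supportive and separable LJF, belongs to [13]. We consider only such LJFs.

**Operation 2 (CommunicateBelief)** *Choose a root. During* collection, *each other JT transfers belief to its parent after receiving from all its children. Then, during* distribution, *the root transfers belief to its children, and each other JT does so after receiving from its parent.*

## 3 Consistency After and Between Communications

The next two statements contain Theorems 6 and 7 of [12]. The first proof is the familiar link-by-link argument for junction trees [4, 5], applied directly to the agents.

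**Theorem 3 (Multi-agent consistency)** *Whatever evidence was entered beforehand, a* **CommunicateBelief** *uninterrupted by evidence leaves the LJF globally consistent. Each link table then equals the marginals of its two ends.*

Proof:

Fix the link $I$ between $X$ and its parent $Y$. Let $m$ and $m'$ be the tables sent over it inward and outward. After $Y$ absorbs $m$, its table vanishes wherever $m$ does. Later steps only multiply that table, so $m'$ also vanishes wherever $m$ does.

Between the two transfers, $X$ absorbs nothing and the link table remains $m$. The outward transfer therefore changes the marginal of $X$ to $m\cdot(m'/m)=m'$. This is also the marginal of $Y$ and the new link table, and none of the three changes again. Finally, every JT absorbs at least once, and its last absorption leaves it internally consistent. □

**Theorem 4 (Semi-up-to-date)** *Let such a communication be followed by finitely many* **EnterEvidence** *operations. The marginals of any JT $T$ are those that would result from performing only the operations at $T$, with or without a subsequent communication rooted at $T$.*

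Proof:

Entering evidence elsewhere changes no table of $T$. Suppose evidence is entered only at $T$ and a communication rooted at $T$ follows. By Theorem 3, each inward transfer in turn sends the table $m$ already on its link. The multiplier $m/m$ equals 1 wherever the receiver's table is nonzero, so nothing changes. During distribution, $T$ absorbs nothing. □

## 4 Off-line Time During Communication

We state the graphical model of [12] in terms of time intervals.

**Model 5 (Communication on a rooted tree)** Let $R$ be a tree with $N\ge2$ nodes and root $A$. Each node $X\ne A$ has two *transfers* over the link to its parent $p(X)$: an inward one of duration $w_{in}(X)\ge0$ and an outward one of duration $w_{out}(X)\ge0$. A *schedule* assigns them time intervals so that every node $Y$ takes part in the following, one transfer after another:

1. The inward transfers of its children, in some *collection order*.
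2. If $Y\ne A$, its own inward transfer and then its own outward transfer.
3. The outward transfers of its children, in some *distribution order*.

Pauses are allowed. Given the orders and a starting instant, the *eager* schedule performs every transfer as early as possible.

**Definition 6 (Off-line time)** *Let $t_{off}(Y)$ be the start of the first transfer involving $Y$, and $t_{on}(Y)$ the end of the last. The* **absolute** *and* **average off-line times** *are*

$$\Delta_{abs}=\max_Y t_{on}(Y)-\min_Y t_{off}(Y),\qquad \Delta_{ave}=\frac1N\sum_Y\bigl(t_{on}(Y)-t_{off}(Y)\bigr).$$

**Example 7** In Example 15 of [12], the root $A$ has children $B,C,D$, node $B$ has child $E$, and node $C$ has children $F,G$. The durations are:

| | $B$ | $C$ | $D$ | $E$ | $F$ | $G$ |
|---|---|---|---|---|---|---|
| $w_{in}$ | 4 | 2 | 8 | 5 | 1 | 3 |
| $w_{out}$ | 6 | 3 | 7 | 5 | 4 | 2 |

The unoptimized schedule given there has $\Delta_{abs}=40$ and $\Delta_{ave}=225/7$.

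## 5 Duality of Collection and Distribution

The two passes obey the same rules if time is measured away from the instant at which the root finishes collecting.

**Definition 8 (Sweep)** *A* **sweep** *with durations $w$ sets $a(A)=0$ and gives each $X\ne A$ an interval $[a(X)-w(X),\,a(X)]$. The intervals of the children of each node $Y$ must follow one another in some order, starting no earlier than $a(Y)$. We write $b(Y)$ for the largest value of $a$ on $Y$ and its children.*

**Lemma 9 (Duality)** *Let the root finish collecting at time 0. Then distribution is a sweep with durations $w_{out}$. Collection, reflected by $t\mapsto-t$, is a sweep with durations $w_{in}$ and reversed orders. Conversely, any two such sweeps give a schedule. In both directions, $t_{off}=-b_{in}$ and $t_{on}=b_{out}$.*

Proof:

The rules on outward transfers are those of a sweep. Reflection exchanges "before" and "after", and so turns the rules on inward transfers into those of a sweep. The only other rule is that inward transfers precede outward ones at each node. It holds for any two sweeps, since the passes lie on opposite sides of 0. The last assertion follows from the definition of $b$. □

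For $w_{in}=w_{out}$, this reflection is the duality of Theorem 27 in [12]. In general the lemma gives

$$\Delta_{abs}=\max_Y b_{in}(Y)+\max_Y b_{out}(Y),\qquad N\Delta_{ave}=\sum_Y b_{in}(Y)+\sum_Y b_{out}(Y).\tag{1}$$

It remains to minimize $\max b$ and $\sum b$ over a single sweep.

Write $Z\preceq X$ if $Z$ is $X$ or a sibling served before $X$. The intervals of these nodes lie between $a(p(X))$ and $a(X)$ without overlapping. Hence every sweep satisfies

$$a(X)-a(p(X))\ \ge\ \sum_{Z\preceq X}w(Z)\qquad(X\ne A).\tag{2}$$

For any choice of orders, serving the children of each $Y$ back to back from time $a(Y)$ gives equality throughout. We call this sweep *tight*.

## 6 Schedules with Minimal Absolute Off-line Time

Given durations $w$, put $v=0$ at the leaves. At any other node $Y$, index the children so that $v(X_1)\ge\dots\ge v(X_m)$, breaking ties arbitrarily, and put

$$v(Y)=\max_{1\le k\le m}\bigl(w(X_1)+\dots+w(X_k)+v(X_k)\bigr).\tag{3}$$

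The labels $v_{in}$ and $v_{out}$ obtained from $w_{in}$ and $w_{out}$ are those computed by Algorithms 16 and 23 of [12].

**Theorem 10 (Minimal absolute off-line time)** *In Model 5, the minimum of $\Delta_{abs}$ is $v_{in}(A)+v_{out}(A)$, the two terms being the minimal lengths of the two passes. It is attained by the eager schedule that collects in nondecreasing order of $v_{in}$ and distributes in nonincreasing order of $v_{out}$. In that schedule every node $Y$ finishes collecting as early as possible, namely $v_{in}(Y)$ after the start.*

Proof:

In a sweep, $\max b=\max a$. We follow the quantity $a+v$, which equals $v(A)$ at the root and $a$ at a leaf.

Take any sweep and any non-leaf $Y$. Let $k$ attain the maximum in (3), and let $X$ be whichever of $X_1,\dots,X_k$ is served last. By (2), and since $v(X)\ge v(X_k)$,

$$a(X)+v(X)\ \ge\ a(Y)+w(X_1)+\dots+w(X_k)+v(X_k)\ =\ a(Y)+v(Y).$$

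Such steps lead from the root to a leaf with $a\ge v(A)$.

In the tight sweep with orders $X_1,\dots,X_m$, equality in (2) together with (3) shows that $a+v$ never increases from parent to child. As $v\ge0$, we have $a\le v(A)$ everywhere.

By (1), this gives the minimum and the orders. The eager schedule with the same orders and starting instant performs no transfer later, so it is optimal too. For the last assertion, apply the result for collection to the subtree rooted at $Y$, whose inward transfers wait for nothing outside it. □

**Example 11** In Example 7,

$$v_{in}(A)=\max(4+5,\ 6+4,\ 14+0)=14,\qquad v_{out}(A)=\max(3+6,\ 9+5,\ 16+0)=16.$$

The minimal absolute off-line time is 30.

## 7 Schedules with Minimal Average Off-line Time

Let $n(X)$ be the number of nodes in the subtree rooted at $X$, including $X$. Define

$$\sigma(w)=\sum_{X\ne A}\bigl(n(X)+1\bigr)w(X)+\sum_{\{X,Z\}}\min\bigl(n(X)w(Z),\ n(Z)w(X)\bigr),\tag{4}$$

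where the second sum runs over unordered pairs of distinct siblings.

**Theorem 12 (Minimal average off-line time)** *In Model 5, the minimum of $N\Delta_{ave}$ is $\sigma(w_{in})+\sigma(w_{out})$, the two terms being the minimal contributions of the two passes. It is attained when both sweeps are tight, collection is in nonincreasing order of $w_{in}/n$, and distribution is in nondecreasing order of $w_{out}/n$.*

Proof:

Take any sweep. Applying (2) to the last child of each non-leaf gives $\sum_Y(b(Y)-a(Y))\ge\sum_{X\ne A}w(X)$.

Each $a(Y)$ is the sum of the increments $a(X)-a(p(X))$ along the path from the root to $Y$. The increment at $X$ occurs in $n(X)$ such paths. Using (2) again,

$$\sum_Y b(Y)\ \ge\ \sum_{X\ne A}w(X)+\sum_{X\ne A}\ \sum_{Z\preceq X}n(X)w(Z),$$

with equality for a tight sweep.

The first sum and the terms with $Z=X$ make up the first sum of (4). A pair of distinct siblings contributes $n(X)w(Z)$ if $Z$ is served first, and $n(Z)w(X)$ otherwise. Hence $\sum b\ge\sigma(w)$. Serving siblings in nondecreasing order of $w/n$ selects the smaller product for every pair, so that tight sweep attains $\sigma(w)$. The theorem follows from (1). □

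**Example 13** In Example 7, formula (4) gives $\sigma(w_{in})=54+11=65$ and $\sigma(w_{out})=66+17=83$. The latter agrees with Example 31 of [12]. The minimal average off-line time is $148/7$.

## 8 Discussion

### 8.1 The role of pauses

Section 7.4 of [12] sets aside schedules with unnecessary delay. Our lower bounds hold for all schedules. The schedule of Theorem 10 and the distribution of Theorem 12 are eager, so they are also optimal among eager schedules.

The collection of Theorem 12 performs every transfer as late as its orders and finishing time permit. The construction in Theorem 27 of [12] also postpones the leaves, and such delays can be necessary. Consider a path of five nodes, rooted at its centre, with unit durations. Either eager collection has $\sum b_{in}=14$, whereas $\sigma(w_{in})=12$.

### 8.2 Relation to earlier proofs

The proof of Theorem 10 replaces the induction of Section 8.1 in [12], the case analysis of Proposition 21, and the induction of Theorem 25. Lemma 9 replaces the induction of Theorem 27. The proof of Theorem 12 replaces the decomposition in Section 10.1, Lemma 29, and the induction of Theorem 30.

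The broadcasting literature already suggests a shorter route than that of [12]. One removes idle time, argues by induction that every subtree may be scheduled optimally, and solves the resulting one-machine problem at its root. A recent outline for unit durations appears in Section 3 of [6]. For general durations, the last step needs a proof of Jackson's or Smith's rule, customarily by interchange. This is the simplest earlier route known to us. We have seen only the abstracts of [7] and [11], and make no line-by-line comparison with them.

The present proof dispenses with these stages. Inequality (2) already allows for idle time. For the average criterion, one double count handles the whole tree and yields the closed formula (4). For the absolute criterion, all that remains of the induction is a walk from the root to a leaf. The complete argument for trees is thus only a few lines longer than a proof of the one-machine rules themselves.

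The individual estimates are classical. Considering the last job of a set gives the one-machine lower bound used by Carlier [1]. Writing weighted completion time as a sum over pairs of jobs underlies the formulation of Potts [8]. Reversing a broadcast to gather information is a standard device in the field surveyed in [2]. The simplification lies in applying these ideas to an arbitrary schedule of the entire tree, through (2).
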